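# Rank Determination from a Sublinear Number of Entries

Claude

*Autonomous unpublished manuscript*

**Abstract**—Known methods for finding the rank of a randomly sampled $n\times n$ matrix with unknown factor distributions use $\Omega(n)$ entries. With $o(n)$ entries, almost every row is unobserved and the sample typically has a rank-one completion. We prove that polynomially fewer than $n$ entries nevertheless determine the rank. If the factor rows follow arbitrary unknown densities with bounded support, then the rank $r$ and all singular values can be estimated from $O(n^{1-c/r^4})$ entries. A second estimator gives a lower bound on the rank that is valid for every bounded matrix and is exact for such data at a sublinear sample size. We extend sublinear rank determination to multi-view matrices and to broad classes of CP tensors, and we show that it can fail for Tucker and tensor-train ranks. On an open dense class of factor distributions we find the optimal exponent in all five models. The sample size is $n^{2/3}$ for matrix, multi-view, CP and tensor-train ranks, regardless of the order $d$, and $n^{d/(d+1)}$ for Tucker rank.

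**Index Terms**—Rank estimation, low-rank data completion, sublinear sampling, optimal transport, CP rank, Tucker rank, tensor-train rank, multi-view matrix.

## I. Introduction

Low-rank data completion recovers a matrix or tensor from some of its entries. Many completion methods take the rank as an input, although it usually has to be inferred from the same entries. Ashraphijuo, Wang and Aggarwal [1], following [2], studied this inference problem for generic data in five models. Their certificates rest on finite completability, and so require observations in every row and column.

Other approaches also need at least linearly many entries. Spectral methods detect the rank of an $n\times n$ matrix from a constant number of entries per row [3]–[5], and the spectrum estimators of [6] sum over closed walks in the sampling pattern. A generic CP tensor of order $d$ is determined by about $n\log n$ entries [7], while spectral tensor methods use about $n^{d/2}$ [8]. Moments can identify the rank when a parametric family for the factors is specified [9]. We assume no such family.

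In this paper we show that rank determination is polynomially cheaper than completion. The table gives the expected numbers of sampled entries, up to constants, for fixed rank and order. The constant $c>0$ is absolute, while $\delta>0$ depends on the factor laws.

| Model | All factor laws with densities | Regular factor laws |
|---|---|---|
| Single-view matrix | $n^{1-c/r^4}$ | $n^{2/3}$ |
| CP tensor | $n^{1-\delta}$ for nonnegative, sign-symmetric or independent coordinates | $n^{2/3}$ |
| Multi-view matrix | $n^{1-\delta}$ | $n^{2/3}$ |
| Tucker tensor | impossible with $o(n)$ | $n^{d/(d+1)}$ |
| Tensor-train (TT) tensor | impossible with $o(n)$ | $n^{2/3}$ |

Regular laws form an open dense class, and every exponent in the last column is optimal over that class. No estimator uses the laws or a bound on the rank.

To see how so few entries can be informative, let $\mathbf U(i,j)=\langle x_i,y_j\rangle$. The average of $\mathbf U(i,j')^a\,\mathbf U(i,j)\,\mathbf U(i',j)^b$ is the inner product of two vectors in $\mathbb R^r$, one depending on $a$ and the other on $b$. These averages therefore form a matrix of rank at most $r$, and such triples of entries appear once $n^{2/3}$ entries are sampled. This gives the last column of the table. It is related to moment methods for networks and interaction models [10]–[13], particularly Jochmans' identification of block models from small subgraphs [11].

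That argument fails for symmetric laws. If the entries of each factor are i.i.d., as in the experiments of [1], the matrix of averages has rank at most one. Our main results, Theorems 1 and 2, cover every density. The first reads the rank from an entropic optimal transport cost, which we show is determined by averages over trees. The second recovers the spectrum, ordinarily computed from cycles, using only trees.

We use three ideas from other areas. The dependence of entropic transport costs on dimension, and Minty's change of variables in its proof, come from [14]–[16]. The invariance argument in Lemma 8 adapts fractional isomorphism of graphons [17]. A Jordan algebra of quadratic forms like the one below appears in the study of foliations [18]. We prove the versions that we need.

Section II describes the models and the statistics. Sections III and IV treat scalar and vector ranks, respectively, and Section V concludes.

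## II. Data Models and Problem Statement

A *profile* $W$ of order $d\ge2$ consists of a multilinear form $\mathcal C$ on $\mathbb R^{s_1}\times\dots\times\mathbb R^{s_d}$, called the core, and compactly supported probability laws $\mu_i$ on $\mathbb R^{s_i}$. We write $X=\mathcal C(x_1,\dots,x_d)$, where the $x_i\sim\mu_i$ are independent unless a coupling is specified.

A sequence of $n\times\dots\times n$ arrays with entries in $[-1,1]$ *has profile* $W$ if
$$\mathcal U(j_1,\dots,j_d)=\mathcal C(x_{1,j_1},\dots,x_{d,j_d}),$$
where the factor rows $x_{i,j}$ are bounded uniformly in $n$ and their empirical laws converge weakly to $\mu_i$. The data may be deterministic. Rows drawn independently from the $\mu_i$ have this convergence almost surely.

### A. Matrix Models

*1) Single-View Matrix:* Here $d=2$ and $X=\langle x,y\rangle$ with $x,y\in\mathbb R^r$.

*2) Multi-View Matrix:* Here $\mathbf U=[\mathbf U_1|\mathbf U_2]$ has two $n\times n$ views with a common row factor. The profile has a row variable $x\in\mathbb R^r$ and column variables $y_v$ in subspaces $L_v$, where $\dim L_v=r_v\ge1$ and $L_1+L_2=\mathbb R^r$. Put $X_v=\langle x,y_v\rangle$. The rank vector is $(r_1,r_2,r)$.

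### B. Tensor Models

In these models $d\ge3$.

*1) CP Decomposition:* All $s_i$ equal $r$, and $X=\sum_{l=1}^r\prod_i x_i(l)$.

*2) Tucker Decomposition:* The $i$-th matricization of $\mathcal C$ has rank $s_i$. The rank vector is $(s_1,\dots,s_d)$.

*3) TT Decomposition:* Each $x_i$ is a $u_{i-1}\times u_i$ matrix, $u_0=u_d=1$, and $X=x_1x_2\cdots x_d$. The rank vector is $(u_1,\dots,u_{d-1})$.

### C. Problem Statement

Each entry is observed independently with a known probability $p$. Put $m=pn^d$, and let $\mathcal U_\Omega$ be the array with unobserved entries set to zero. The true rank of the data is $r^*$, or $\underline r^*$ for a rank vector. Fix $\epsilon\in(0,1/2)$.

An estimator *succeeds at rate* $n^\alpha$ on $W$ if the following holds. For every data sequence with profile $W$, there is a constant $C$ such that the output is correct with probability at least $1-\epsilon$ whenever $n$ is large and $m\ge Cn^\alpha$.

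Two profiles are *indistinguishable below* $n^\alpha$ if, for independently drawn factor rows and $m=o(n^\alpha)$, the total variation distance between their samples tends to zero. If their ranks differ, Fatou's lemma shows that no estimator succeeds on both with an exponent smaller than $\alpha$.

### D. Tree Moments

An *edge* contains one vertex of each mode. A *tree* $F$ is built from a vertex by repeatedly attaching a new edge at exactly one existing vertex. Each edge $e$ has an integer label $a_e\ge1$. In the multi-view model, each column vertex is also marked with a view.

Give each vertex an independent variable with the law of its mode, and let $X_e$ be the value of the core on $e$. The *tree moment* is
$$t(F,W)=\mathbb E\prod_e X_e^{a_e}.$$
Define $t(F,\mathcal U)$ in the same way, using independent uniform indices. If the data have profile $W$, then $t(F,\mathcal U)\to t(F,W)$. Two profiles are *$k$-equivalent* if their moments agree on all trees with at most $k$ edges. We allow $k=\infty$.

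Conditioning on the variable at a root vertex gives a polynomial $h_F(x_i)$, called a *message*. The tree with no edges gives the constant $1$. Gluing trees at their roots shows that products of messages are messages.

For a tree with $k$ edges and $v$ vertices, define
$$\hat t(F)=\frac1{n^vp^k}\sum_\phi\prod_e\mathcal U_\Omega(\phi(e))^{a_e},$$
where $\phi$ runs over assignments of indices to vertices that are injective within each mode (and view).

**Lemma 1.** Let $\lambda=\min\{1,m/n\}$. There is $C_F\ge1$ such that every array with entries in $[-1,1]$ satisfies
$$\mathbb E\big(\hat t(F)-t(F,\mathcal U)\big)^2\le \frac{C_F}{n\lambda^k}.$$

*Proof.* The bias is at most $v^2/n$. Two summands are independent unless they share $j\ge1$ edges. The shared edges form a forest, so they cover at least $j(d-1)+1$ vertices. There are $O(n^{2v-j(d-1)-1})$ such pairs, each with covariance at most $p^{2k-j}$ in absolute value. The variance is therefore $O\big(\sum_{j=1}^k n^{-1}(m/n)^{-j}\big)$. ∎

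Enumerate the trees as $F_1,F_2,\dots$, with $k_j$ edges in $F_j$, and put
$$\rho(F_j)=\Big(\frac{2^jC_{F_j}}{\epsilon\, n\lambda^{k_j}}\Big)^{1/2}.$$
By Chebyshev's inequality and a union bound, the event
$$\mathcal E=\{\,|\hat t(F)-t(F,\mathcal U)|\le\rho(F)\text{ for all }F\,\}$$
has probability at least $1-\epsilon$. A profile $W'$ *fits* the sample if $|\hat t(F)-t(F,W')|\le\rho(F)$ for the finitely many $F$ with $\rho(F)<1$.

In a compact family of profiles, the dimensions, cores and supports are uniformly bounded, and the laws carry the weak topology. Tree moments are continuous on such a family.

**Lemma 2.** Let the data have profile $W$, and let $\mathcal K$ be a compact family with no member $k$-equivalent to $W$. There are a finite $k'\le k$, depending only on $W$ and $\mathcal K$, and a constant $C$ such that, on $\mathcal E$, no member of $\mathcal K$ fits when $n$ is large and $m\ge Cn^{1-1/k'}$.

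*Proof.* By compactness, there are $\eta\in(0,1)$ and finitely many trees, with at most $k'\le k$ edges each, such that every member of $\mathcal K$ differs from $W$ by more than $\eta$ on one of them. We have $n\lambda^{k'}\ge\min\{n,C^{k'}\}$. For large $C$ and $n$, each of these trees thus has $\rho(F)<\eta/3$ and $|t(F,\mathcal U)-t(F,W)|<\eta/3$. The triangle inequality finishes the proof. ∎

**Lemma 3.** Profiles that are $(k-1)$-equivalent are indistinguishable below $n^{1-1/k}$. Profiles that are $\infty$-equivalent are indistinguishable below $n$.

*Proof.* Regard the sampled positions as edges. The expected number of cycles, including pairs of edges that share two vertices, is at most $\sum_{j\ge2}(O(m/n))^j=o(1)$. The expected number of trees with $k$ edges is $O(n(m/n)^k)$. Hence, with probability tending to one, every component is a tree, with fewer than $k$ edges in the first case.

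Given such a pattern, every joint moment of the observed entries is a product of tree moments on which the profiles agree. The entries are bounded, so their joint laws agree. ∎

**Remark 1.** Suppose the observations carry i.i.d. additive noise with a known law and finite moments. Replace each power $\mathcal U(\cdot)^a$ by the polynomial in the observation that is unbiased for it. Lemma 1 then holds with a larger $C_F$, and so do all our upper bounds.

### E. Regular Profiles

Put $\gamma_{i,a}=\mathbb E[X^ax_i]$. Mode $i$ is *regular* if the vectors $\gamma_{i,a}$, $a\ge0$, span $\mathbb R^{s_i}$.

**Assumption R:**

- Single-view and Tucker: all modes are regular.
- TT: all modes are regular and $\mathbb EX\ne0$.
- CP: modes 1 and 2 are regular, and $\mathbb Ex_i$ has no zero coordinate for $i\ge3$.
- Multi-view: the vectors $\mathbb E[X_v^ax]$ from both views span $\mathbb R^r$, and the vectors $\mathbb E[X_v^ay_v]$ span $L_v$ for each $v$.

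A fixed finite array defines a profile: decompose it with factors of full column rank, and use the uniform laws on their rows.

**Lemma 4.** If every slice of an array contains a value that occurs only once in the array, then all its modes are regular. If corresponding fibers of two arrays of order $d$ are permutations of each other, then the arrays are $d$-equivalent.

*Proof.* The indicator of a value that occurs once is a polynomial in $X$. Hence the factor rows at its position lie in the spans of the $\gamma_{i,a}$, which proves the first claim.

In a tree with at most $d$ edges, every edge has a vertex lying in no other edge. Choose one such vertex per edge and condition on the indices of all other vertices. The entries are then independent, and each is uniform on a fiber. ∎

**Lemma 5.** Fix a nonzero core. Among laws supported in fixed balls, Assumption R holds on a weakly open dense set. It is also dense in total variation among laws with densities.

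*Proof.* The assumption says that at least one of a family of polynomials in the moments is nonzero, so it is open. It holds for uniform laws on generic bases. Indeed, the values of the core at distinct tuples of basis vectors are then distinct, so the proof of Lemma 4 applies, and the conditions on the means hold generically. By openness, the assumption also holds for some laws $\mu_i^0$ with densities.

For any laws $\mu_i$, the corresponding polynomial evaluated at $(1-\tau)\mu_i+\tau\mu_i^0$ is a polynomial in $\tau$ that is nonzero at $\tau=1$. It is therefore nonzero for all small $\tau>0$. ∎

Consider a central edge with label 1. At its vertex of mode $i$, attach an edge with label $a_i$, omitting this edge if $a_i=0$. By multilinearity, the moment of this tree is
$$\mathcal H_\ell(a_1,\dots,a_d)=\mathcal C(\gamma_{1,a_1},\dots,\gamma_{d,a_d}),\qquad 0\le a_i\le \ell. \tag{1}$$
For the same reason, $\mathcal H_\ell(\mathcal U)$ is obtained from $\mathcal U$ by applying a linear map in each mode.

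**Lemma 6.** Let $\mathbf H_\ell$, $\ell\ge1$, be matrices of moments of trees with at most $k$ edges. For each $\ell$ whose trees all have $\rho<1$, count the singular values of $\hat{\mathbf H}_\ell$ that exceed the Frobenius norm of the matrix of radii $\rho$. Let $\tilde r$ be the largest count, or zero if there is no such $\ell$.

On $\mathcal E$, we have $\tilde r\le\max_\ell\operatorname{rank}\mathbf H_\ell(\mathcal U)$. If some $\mathbf H_\ell(W)$ has rank $r$, then on $\mathcal E$ we also have $\tilde r\ge r$ for large $n$ and $m\ge Cn^{1-1/k}$.

*Proof.* On $\mathcal E$, the threshold bounds $\|\hat{\mathbf H}_\ell-\mathbf H_\ell(\mathcal U)\|$. For fixed $\ell$, it is arbitrarily small when $C$ and $n$ are large, and $\mathbf H_\ell(\mathcal U)\to\mathbf H_\ell(W)$. Both claims follow from Weyl's inequality. ∎

## III. Scalar-Rank Cases

### A. Single-View Matrix

#### 1) Deterministic Rank Analysis

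We use two notions of genericity. The first implies the second.

**Assumption A:** Each factor law has a density on $\mathbb R^r$.

**Assumption B:** No nonzero homogeneous polynomial of degree four vanishes on the support of either factor law.

The next definition and two lemmas apply to profiles of any order. Let $\mu=\mu_1\otimes\dots\otimes\mu_d$, let $\pi$ range over the couplings of $\mu_1,\dots,\mu_d$, and put
$$V=\sup_\pi\mathbb E_\pi X,\qquad I_W(\delta)=\inf\{\mathrm{KL}(\pi\|\mu):\ \mathbb E_\pi X\ge V-\delta\}. \tag{2}$$

**Lemma 7.** If all $s_i\le s$, then $I_W(\delta)\le\frac{(d-1)s}2\log\frac1\delta+O(1)$ as $\delta\to0$.

*Proof.* Take any coupling and a mode $i$. Write $X=\langle x_i,\xi\rangle$, where $\xi$ is a bounded function of the other variables $x_{-i}$. Partition the range of $z=x_i+\xi$ into at most $(C/\eta)^s$ cubes of side $\eta$, and let $Q$ be the cube containing $z$.

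Let $x'$ be a conditionally independent copy of $x$ given $Q$, and replace $x$ by $(x_i',x_{-i})$. This preserves the law of $x_i$ and the law of $x_{-i}$. The expectation of $X$ decreases by
$$\tfrac12\mathbb E\langle x_i-x_i',\xi-\xi'\rangle\le\tfrac18\mathbb E|z-z'|^2\le s\eta^2/8.$$
The mutual information between $x_i'$ and $x_{-i}$ is at most the entropy of $Q$, hence at most $s\log(C/\eta)$.

Perform this operation for $i=2,\dots,d$ in order. Steps after the $i$-th do not change the law of $(x_1,\dots,x_i)$. By the chain rule, the final coupling has relative entropy at most $(d-1)s\log(C/\eta)$. Start from a coupling within $\delta/2$ of optimal, and take $\eta$ to be a small multiple of $\sqrt\delta$. ∎

**Lemma 8.** If $W$ and $W'$ are $\infty$-equivalent, then $I_W=I_{W'}$.

*Proof.* Let $Z_i$ be the countable list of all messages at $x_i$, and let $Z=(X,Z_1,\dots,Z_d)$. Each coordinate of $Z$ is bounded. A monomial in $Z$ has the form $g=X^a\prod_ih_i(x_i)$, with messages $h_i$. Its expectation is a product of tree moments. Hence $Z$ has the same law as its counterpart $Z'$ in $W'$.

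Moreover, $\mathbb E[g\mid x_i]$ is a constant multiple of a message. Polynomials are dense in $L^1$ of the law of $Z$, so in either profile
$$\mathbb E[G(Z)\mid x_i]=\mathbb E[G(Z)\mid Z_i]\quad\text{for every integrable }G. \tag{3}$$

Let a coupling for $W$ have density $f$ with respect to $\mu$, and write $\mathbb E[f\mid Z]=G(Z)$. Since $\mathbb E[f\mid x_i]=1$, we have $\mathbb E[G(Z)\mid Z_i]=1$. This identity depends only on the law of $Z$, so it holds for $Z'$. By (3), $G(Z')$ is the density of a coupling for $W'$.

The new coupling gives $X$ the same expectation. By Jensen's inequality, its relative entropy is no larger. The construction also works from $W'$ to $W$. Finally, Lemma 7 shows that $V$ is the supremum over couplings with densities. Thus $V=V'$ and $I_W=I_{W'}$. ∎

**Lemma 9.** For a matrix profile satisfying Assumption A, we have $I_W(\delta)\ge\big(\frac r2-o(1)\big)\log\frac1\delta$.

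*Proof.* We keep the letter $d$ and write $c=X$, because the argument will be reused for tensors.

Kantorovich duality [19] states that, for continuous $c$ and compactly supported laws, $\sup_\pi\mathbb E_\pi c$ equals the infimum of $\sum_i\int\varphi_i\,d\mu_i$ over continuous $\varphi_i$ with $\sum_i\varphi_i(x_i)\ge c(x)$ on the product of the supports. Choose the $\varphi_i$ within $\delta$ of this infimum, and put $D=\sum_i\varphi_i-c\ge0$. Every $\pi$ admissible in (2) satisfies $\mathbb E_\pi D\le2\delta$.

Fix a small $\eta>0$. Let $S_i$ be the part of the support of $\mu_i$ where the density is at most $M$ and all coordinates have modulus at least $1/M$. Choose $M$ so that $\mu_i(S_i)\ge1-\eta$ for all $i$. By Markov's inequality, the set
$$S=\{D\le2\delta/\eta\}\cap(S_1\times\dots\times S_d)$$
has $\pi(S)\ge1-(d+1)\eta$.

Exchanging the $i$-th components of two points preserves the sum of their potentials. Since $D\ge0$, any $x,x'\in S$ satisfy
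$$c(x_i',x_{-i})+c(x_i,x_{-i}')-c(x)-c(x')\le D(x)+D(x')\le4\delta/\eta. \tag{4}$$
For $c=\langle x_1,x_2\rangle$ and $x_1+x_2=x_1'+x_2'$, the left side equals $|x_1-x_1'|^2$. Each section of $S$ with $x_1+x_2$ fixed therefore has diameter $O(\sqrt\delta)$. Fubini's theorem and the bound on the densities give
$$\mu(S)\le C_\eta\,\delta^{(d-1)r/2}, \tag{5}$$
where $C_\eta$ does not depend on $\delta$.

The data processing inequality gives $\mathrm{KL}(\pi\|\mu)\ge\pi(S)\log(1/\mu(S))-\log2$. Let $\delta\to0$ and then $\eta\to0$. ∎

Lemmas 7–9 immediately give the following statement, which places no genericity condition on the competing profile.

**Proposition 1.** A matrix profile on $\mathbb R^r$ satisfying Assumption A is not $\infty$-equivalent to any profile whose dimensions are all less than $r$.

We next recover the spectrum and bound the size of the trees. Suppose Assumption B holds. It also excludes vanishing forms of degrees one and two, by taking powers. After a linear change of coordinates preserving $\langle x,y\rangle$, we may assume $\mathbb E[xx^\top]=\mathbf I$.

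The *singular values* $\sigma_1\ge\dots\ge\sigma_r>0$ of $W$ are the square roots of the eigenvalues of $\boldsymbol\Sigma=\mathbb E[yy^\top]$. They are the limits of the nonzero singular values of $\mathbf U/n$.

Let $P_a$ be the space of forms of degree $a$ in $x$. Define $T_a:L^2(\mu_2)\to L^2(\mu_1)$ by
$$(T_ah)(x)=\mathbb E_y[\langle x,y\rangle^ah(y)].$$
For $a\in\{2,4\}$, the monomials of degree $a$ are linearly independent in both $L^2$ spaces. Hence $T_a$ has range $P_a$, and $T_aT_a^*$ is invertible on $P_a$. Put
$$q=T_21=x^\top\boldsymbol\Sigma x,\qquad q^*=T_2^*1=|y|^2,$$
and define
$$\mathsf Bf=T_4T_4^*f,\qquad \mathsf Cf=T_2(q^*\,T_4^*f).$$
These two operators take messages to messages, adding two and three edges, respectively.

For symmetric matrices $\mathbf F,\mathbf G$ and the forms $f=x^\top\mathbf Fx$, $g=x^\top\mathbf Gx$, define $f\bullet g=\frac12x^\top(\mathbf{FG}+\mathbf{GF})x$.

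**Lemma 10.** Let $\psi$ be a polynomial with $\psi(z)=1/z$ at each nonzero eigenvalue $z$ of $\mathsf B$. For all $f,g\in P_2$,
$$f\bullet g=\tfrac32\,\mathsf C\,\psi(\mathsf B)(fg)-\tfrac14(\mathbb Ef)\,g-\tfrac14(\mathbb Eg)\,f. \tag{6}$$

*Proof.* Put $h=T_4^*\psi(\mathsf B)(fg)$. Then $T_4h=fg$ almost surely, and hence as polynomials by Assumption B. Taking the Laplacian in $x$ gives
$$\Delta(fg)=12\,\mathbb E_y[\langle x,y\rangle^2|y|^2h(y)]=12\,\mathsf C\,\psi(\mathsf B)(fg).$$
The product rule gives $\Delta(fg)=2(\operatorname{tr}\mathbf F)g+2(\operatorname{tr}\mathbf G)f+8f\bullet g$. Finally, $\operatorname{tr}\mathbf F=\mathbb Ef$ and $\operatorname{tr}\mathbf G=\mathbb Eg$. ∎

**Proposition 2.** Put $N=\binom{r+1}2+\binom{r+3}4$ and $k(r)=6N+2$. Let $W$ and $W'$ satisfy Assumption B, where $W$ has rank $r$ and $W'$ has any rank. If they are $k(r)$-equivalent, then their ranks and singular values coincide.

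*Proof.* Starting from $q$, consider composable words in the three operations
$$f\mapsto qf:\ P_2\to P_4,\qquad\mathsf B:\ P_4\to P_4,\qquad\mathsf C:\ P_4\to P_2.$$
A word of length $j$ produces the message of a tree with at most $3j+1$ edges. We first show that every word has the same expectation in both profiles, by a flat extension argument in the spirit of [20].

In $W$, the spans of the words of length at most $j$ increase strictly with $j$ until they stabilize. They lie in $P_2\oplus P_4$, which has dimension $N$. Hence each word of length $N$ is a linear combination of shorter words of the same degree.

The squared $L^2$ norm of such a relation is a linear combination of moments of trees with at most $6N+2$ edges. The relation therefore holds in $W'$ too. By applying further operations, we can reduce every word to words of length less than $N$, with the same coefficients in both profiles. So all words have equal expectations.

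Choose one polynomial $\psi$ that serves both profiles. Put $f_1=q$ and $f_{j+1}=q\bullet f_j$, so that $f_j=x^\top\boldsymbol\Sigma^jx$. By (6) and induction, $f_j$ is the same linear combination of words in both profiles. Thus $\mathbb Ef_j=\sum_l\sigma_l^{2j}$ agrees for every $j\ge1$. These power sums determine the positive numbers $\sigma_l$ with their multiplicities. ∎

#### 2) Probabilistic Rank Analysis

Let $\mathcal K_s$ be the compact family of profiles whose laws are supported in $[-1,1]^s$ and whose core coefficients lie in $[-1,1]$. The family $\mathcal K_0$ contains only the zero profile. Define
$$\hat r=\min\{s:\text{ some member of }\mathcal K_s\text{ fits the sample}\}. \tag{7}$$

**Theorem 1.**

(i) For every $n$, every $p$ and every matrix with entries in $[-1,1]$, we have $\hat r\le r^*$ with probability at least $1-\epsilon$.

(ii) For every profile satisfying Assumption A, there is $\delta>0$ such that $\hat r$ succeeds at rate $n^{1-\delta}$.

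*Proof.* We prove (i) for an array of any order with CP rank $r^*$. In each mode, the slices span a space of dimension at most $r^*$. Choose from them a basis of maximal volume. By Cramer's rule, every slice has coefficients in $[-1,1]$ in this basis.

Use these coefficients as factor rows, and use the subarray on the chosen indices as the core. After padding with zeros, we obtain a member of $\mathcal K_{r^*}$ with the same tree moments as the data. It fits on $\mathcal E$.

For (ii), Proposition 1 allows us to apply Lemma 2 to $\mathcal K_{r-1}$, which also represents all smaller dimensions by padding. With $\delta=1/k'$, we obtain $r\le\hat r\le r^*\le r$ on $\mathcal E$. ∎

If we compare the sample only with generic profiles, the exponent depends on the rank alone. Let $\mathcal G_j$ consist of the matrix profiles of dimension at most $j$, supported in the ball of radius $j$, for which both laws satisfy
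$$\mathbb Ef^2\ge1/j\quad\text{for every quartic form }f\text{ with }\max_{|x|=1}|f(x)|=1. \tag{8}$$
These families are compact and increasing. Find the least $j$ for which a member of $\mathcal G_j$ fits, and let $\hat W$ be any such member.

**Theorem 2.**

(i) Let $W$ have rank $r$ and satisfy Assumption B, and let $\eta>0$. At rate $n^{1-1/k(r)}$, the profile $\hat W$ gives the exact rank of $\mathbf U$ and all singular values of $\mathbf U/n$ to within $\eta$.

(ii) For every positive multiple $r$ of 4, there are profiles of ranks $r$ and $r+1$, both satisfying Assumption B, that are indistinguishable below $n^{1-4/r}$.

*Proof.* (i) For large $n$, the empirical profile of the data lies in a fixed $\mathcal G_j$. It fits on $\mathcal E$, so $\hat W\in\mathcal G_j$ on that event. Consider the members of $\mathcal G_j$ that have the wrong rank, or a singular value differing from that of $W$ by at least $\eta/2$. They form a compact family. Proposition 2 and Lemma 2 exclude all of them. Since the singular values of $\mathbf U/n$ converge to those of $W$, the claim follows.

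(ii) We use the fact that one long cycle and two shorter cycles have the same small subgraphs (compare [21]). Write $r=4k$. Let $\mathbf M=\mathbf I-\mathbf P$, where $\mathbf P$ is a permutation matrix of size $4k+2$ with either one cycle or two cycles of equal length. The ranks are $r+1$ and $r$, respectively.

Take a rank factorization of $\mathbf M$. Let $x$ be the average of four independent uniform rows of the left factor, and define $y$ likewise from the right factor.

To check Assumption B, use coordinates in a basis chosen from the rows of a factor. The support contains $\alpha/4$ for every nonnegative integer vector $\alpha$ with sum 4. The quartic form
$$\prod_l\prod_{j=0}^{\alpha_l-1}\Big(4x(l)-j\sum_{l'}x(l')\Big)$$
vanishes at all these points except $\alpha/4$. The number of points equals $\dim P_4$, so evaluation at them is injective on $P_4$.

A moment of a tree with fewer than $k$ edges expands into expectations of monomials in the entries of $\mathbf M$, involving at most $4k$ independent uniform indices. Each expectation factors over the connected components of its monomial. For one component, the nonzero terms correspond to homomorphisms into the bipartite support graph of $\mathbf M$.

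This graph consists of cycles of length at least $4k+2$, which is longer than any cycle in the component. Each homomorphism therefore lifts to the infinite path with alternating weights $1,-1$, uniquely once one vertex is lifted. The sum of the terms is thus $4k+2$ times a number independent of $\mathbf P$. The profiles are $(k-1)$-equivalent, and Lemma 3 applies. ∎

**Theorem 3.** Under Assumption R, the rank can be determined at rate $n^{2/3}$. This exponent is optimal over the profiles satisfying Assumption R.

*Proof.* For $d=2$, the matrix (1) has entries $\langle\gamma_{1,a},\gamma_{2,b}\rangle$ and involves trees with at most three edges. It has rank $r$ for large $\ell$. Its counterpart for the data has rank at most $r^*\le r$. Lemma 6 gives the upper bound.

For optimality, consider
$$\frac1{23}\begin{pmatrix}0&1&4\\1&0&5\\3&2&23\end{pmatrix},\qquad\frac1{23}\begin{pmatrix}1&0&4\\0&1&5\\3&2&23\end{pmatrix}. \tag{9}$$
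Their ranks are 2 and 3. By Lemma 4, their profiles are regular and 2-equivalent. Apply Lemma 3. ∎

**Remark 2.** For fixed $\ell$, the statistics in Theorem 3 can be computed in time linear in the sample size. First compute the power sums of the observed entries in each row and column, and then sum over the central entry.

**Remark 3.** Some genericity is necessary. Let $x$ be uniform on $\{\pm e_1,\dots,\pm e_r\}$ and $y$ uniform on $\{\pm1\}^r$. On any tree the entries are independent uniform signs, whatever $r$ is. These profiles are indistinguishable below $n$.

### B. CP-Rank Tensor

**Assumption $\mathrm A^{\mathrm{CP}}$:** Assumption A holds, together with one of the following conditions.

(a) All factors are nonnegative.

(b) At least two of the laws are invariant under all sign changes of the coordinates.

(c) Each law has independent coordinates.

**Theorem 4.**

(i) For every tensor with entries in $[-1,1]$, the estimator (7) satisfies $\hat r\le r^*$ with probability at least $1-\epsilon$.

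(ii) Under Assumption $\mathrm A^{\mathrm{CP}}$, it succeeds at rate $n^{1-\delta}$ for some $\delta>0$ depending on the profile.

(iii) Under Assumption R, the CP rank can be determined at rate $n^{2/3}$, and this exponent is optimal over that class.

*Proof.* Part (i) was proved in Theorem 1. For (ii), by Lemma 2 it suffices to show that no member of $\mathcal K_{r-1}$ is $\infty$-equivalent to $W$.

*Cases (a) and (b).* Put $w_l=\prod_ix_i(l)$ and $c=\sum_l|w_l|\ge X$. We claim that $\sup_\pi\mathbb E_\pi c=V$. This is immediate in case (a).

In case (b), take any coupling and give one symmetric mode fresh uniform signs. Choose the signs in the other symmetric mode to make all $w_l$ positive. These signs are also uniform and independent of the magnitudes, so the marginals are preserved. The new coupling has $X=c$, which proves the claim.

The proof of Lemma 9 now applies up to (4). For $x,x'\in S$ with the same coordinate signs and the same $w$, the left side of (4) equals
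$$\sum_l|w_l|\,\frac{(x_i(l)-x_i'(l))^2}{x_i(l)\,x_i'(l)}.$$
On $S$, all coordinates are bounded and bounded away from zero. Hence $|x_i-x_i'|=O(\sqrt\delta)$ for every $i$.

Within each orthant, the map $x\mapsto(x_1,\dots,x_{d-1},w)$ is injective, and its Jacobian is bounded away from zero on $S$. This proves (5). Therefore
$$I_W(\delta)\ge\Big(\frac{(d-1)r}2-o(1)\Big)\log\frac1\delta,$$
and Lemmas 7 and 8 exclude $\mathcal K_{r-1}$.

*Case (c).* The variables $Y_l=\prod_{i\ge2}x_i(l)$ are independent, bounded and nonconstant. Each has infinitely many nonzero cumulants $\kappa_a(Y_l)$. Otherwise its logarithmic moment generating function would be a polynomial of at most linear growth, forcing zero variance.

The $a$-th cumulant of $X$ given $x_1$ is
$$g_a(x_1)=\sum_l\kappa_a(Y_l)\,x_1(l)^a.$$
It is a universal polynomial in the messages $\mathbb E[X^b\mid x_1]$. Choose distinct $a_1,\dots,a_r$ with $\kappa_{a_l}(Y_l)\ne0$. In the Jacobian determinant of $g_{a_1},\dots,g_{a_r}$, distinct permutations give distinct monomials, and the diagonal term is nonzero. These polynomials are therefore algebraically independent.

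In a member of $\mathcal K_{r-1}$, the corresponding cumulants are $r$ polynomials in $r-1$ variables. They satisfy a nonzero polynomial relation $\Psi=0$. Since $\mathbb E\Psi^2$ is a linear combination of tree moments, equivalence would give the same relation almost surely in $W$. By Assumption A it would hold identically, a contradiction.

For (iii), take the slice of (1) with $a_3=\dots=a_d=0$. It uses trees with at most three edges, and its entries are
$$\sum_l\gamma_{1,a}(l)\,\gamma_{2,b}(l)\prod_{i\ge3}\mathbb Ex_i(l).$$
It has rank $r$ for large $\ell$, while its counterpart for the data has rank at most $r^*\le r$. Apply Lemma 6. For optimality, extend the two profiles in (9) by constant all-ones factors in modes $3,\dots,d$. They satisfy Assumption R. They remain 2-equivalent, because in a tree with two edges each edge has an unshared vertex in mode 1 or mode 2. ∎

## IV. Vector-Rank Cases

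### A. Multi-View Matrix

Here Assumption B is imposed on the law of $x$ in $\mathbb R^r$ and on the law of each $y_v$ in $L_v$. In particular, it holds when these laws have densities.

**Lemma 11.** Two $\infty$-equivalent multi-view profiles satisfying Assumption B have the same rank vector.

*Proof.* Proposition 2 determines $r_1$ and $r_2$. It remains to determine $\dim(L_1\cap L_2)=r_1+r_2-r$.

Normalize $\mathbb E[xx^\top]=\mathbf I$, and let $\mathcal A\subset L^2$ be the span of the row messages. Inner products of messages are tree moments. Matching the messages of the two profiles therefore defines an isometry $\iota:\mathcal A\to\mathcal A'$. It preserves products and expectations, and it commutes with the operators $T_2T_2^*$, $\mathsf B$ and $\mathsf C$ of each view.

The range $P^{(v)}$ of $T_2T_2^*$ in view $v$ consists of the quadratic forms whose matrices have range in $L_v$. The orthogonal projection $\Pi_v$ onto $P^{(v)}$ is a polynomial in $T_2T_2^*$, and one polynomial serves both profiles. Thus $\iota$ maps
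$$J=\mathcal A\cap P^{(1)}\cap P^{(2)}$$
onto its counterpart $J'$. By (6) applied in view 1, $J$ is closed under $\bullet$ and $\iota$ preserves this product.

Let $L_0\subseteq L_1\cap L_2$ be the sum of the ranges of the matrices in $J$. The projector onto $L_0$ is a polynomial without constant term in $\sum_j\mathbf F_j^2$, where the $\mathbf F_j$ form a basis of $J$. Its quadratic form $e$ therefore belongs to $J$ and is the unit for $\bullet$. Hence $\dim L_0=\mathbb Ee$ is the same in both profiles.

We finish by showing $L_0=L_1\cap L_2$. Let $\Pi$ be the orthogonal projection onto the closure of $\mathcal A$. Let $\Lambda$ be the bounded operator on $L^2$ that sends $g$ to the right side of (6), in view 1 and with $f=e$. The operators $\Lambda,\Pi_1,\Pi_2$ and their adjoints preserve $\mathcal A$, so they commute with $\Pi$.

Suppose $b\ne0$ lies in $L_1\cap L_2$ and is orthogonal to $L_0$. Put $g=\langle b,x\rangle^2$. Then $\Pi g\in P^{(1)}\cap P^{(2)}$. Since $\Pi_1$ has finite rank, we also have $\Pi g\in\Pi_1\overline{\mathcal A}=\Pi_1\mathcal A\subseteq\mathcal A$. So $\Pi g\in J$, and
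$$\Pi g=\Lambda\Pi g=\Pi\Lambda g=\Pi(e\bullet g)=0.$$
But $1\in\mathcal A$ gives $\mathbb E\,\Pi g=\mathbb Eg=|b|^2>0$, a contradiction. ∎

**Theorem 5.**

(i) One estimator determines the multi-view rank on every profile satisfying Assumption B, at rate $n^{1-\delta}$ for some $\delta>0$ depending on the profile.

(ii) Under Assumption R, the rate $n^{2/3}$ is attainable, and this exponent is optimal over that class.

*Proof.* (i) Define $\mathcal G_j$ as before, imposing (8) on each of the three laws in its own space. Require also $\mathbb E[y_1y_1^\top+y_2y_2^\top]\succeq\mathbf I/j$. These families are compact, and the rank vector is locally constant on them. The proof of Theorem 2(i) applies, with Lemma 11 in place of Proposition 2.

(ii) Let $\mathbf H^{(v)}_\ell$ have rows indexed by $(v',a)$, columns indexed by $b$, and entries
$$\big\langle\mathbb E[X_{v'}^ax],\ \mathbb E[X_v^by_v]\big\rangle,\qquad 0\le a,b\le\ell.$$
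These are moments of paths with at most three edges. For large $\ell$, the matrices $\mathbf H_\ell^{(1)}$, $\mathbf H_\ell^{(2)}$ and $[\mathbf H_\ell^{(1)}|\mathbf H_\ell^{(2)}]$ have ranks $r_1$, $r_2$ and $r$. For the data, their ranks are at most those of $\mathbf U_1$, $\mathbf U_2$ and $\mathbf U$. Apply Lemma 6 to each. For optimality, use (9) with the same column law in both views. ∎

### B. Tucker-Rank Tensor

**Theorem 6.**

(i) Under Assumption R, the Tucker rank can be determined at rate $n^{d/(d+1)}$, and this exponent is optimal over that class.

(ii) There are two profiles with different Tucker ranks, all of whose laws have densities, that are indistinguishable below $n$.

*Proof.* (i) The tensor (1) uses trees with at most $d+1$ edges. For large $\ell$, it is obtained from the core by an injective map in every mode, so its $i$-th matricization has rank $s_i$. For the data, this rank is at most the $i$-th component of $\underline r^*$, which is at most $s_i$. Apply Lemma 6 to each matricization.

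For optimality, construct a $3\times\dots\times3$ array with mode-1 slices $S_1$, $S_2$ and $S_3=2S_1+3S_2$. On the block $\{1,2\}^d$, let the entry be the parity, 0 or 1, of the sum of the indices. Choose the remaining entries of $S_1$ and $S_2$ generically. Form a second array by exchanging 0 and 1 on this block only, and scale both arrays by the same constant into $[-1,1]$.

The first array has mode-1 rank 2. In the second, the generic entries force any relation among the slices to be a multiple of $S_3=2S_1+3S_2$, which now fails on the block. Its mode-1 rank is therefore 3.

Corresponding fibers of the two arrays are permutations of each other. Since $d\ge3$, every slice contains a position where one of the last $d-1$ indices is 3, and the value there occurs only once. By Lemma 4, the profiles are regular and $d$-equivalent. Apply Lemma 3.

(ii) First let $d=3$. Compare
$$X=\langle x_1,x_2\rangle\,x_3\qquad\text{and}\qquad X'=x_1'\,\langle x_2',x_3'\rangle,$$
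where the vectors are uniform on the unit disk and the scalars have density $2t$ on $[0,1]$. The Tucker ranks are $(2,2,1)$ and $(1,2,2)$.

Every factor has the same law of magnitude. In either profile, an entry is the product of three magnitudes and the cosine of a difference of angles. On a tree, these differences are taken along the edges of an ordinary forest, so they are independent and uniform. The profiles are thus $\infty$-equivalent, and Lemma 3 applies. For $d>3$, append scalar factors uniform on $[0,1]$. ∎

### C. TT-Rank Tensor

**Theorem 7.**

(i) Under Assumption R, the TT rank can be determined at rate $n^{2/3}$, and this exponent is optimal over that class.

(ii) There are two profiles with different TT ranks, all of whose laws have densities, that are indistinguishable below $n$.

*Proof.* For $1\le i<d$, take the slice of (1) with $a_j=0$ for $j\notin\{i,i+1\}$. It uses trees with at most three edges. Writing $\bar x_j=\mathbb Ex_j$, its entries are
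$$(\bar x_1\cdots\bar x_{i-1}\,\gamma_{i,a})\,(\gamma_{i+1,b}\,\bar x_{i+2}\cdots\bar x_d).$$
The two partial products of means are nonzero because $\mathbb EX\ne0$. By regularity, the row vectors in the first parentheses span $\mathbb R^{u_i}$, and so do the column vectors in the second. The slice therefore has rank $u_i$ for large $\ell$.

For the data, the slice is the $i$-th unfolding multiplied by a matrix on each side. Its rank is at most $u_i^*\le u_i$, and Lemma 6 gives the upper bound. For optimality, append constant scalar factors to (9), as in Theorem 4(iii).

The profiles in Theorem 6(ii) have TT ranks beginning with $(2,1)$ and $(1,2)$, which proves (ii). ∎

## V. Conclusions

The rank of generic low-rank data can be determined while almost all rows are still unobserved. For single-view and multi-view matrices this holds for all compactly supported factor densities, and for a single view the singular values are recovered as well. For Tucker and TT ranks, densities alone do not suffice. Regular factor laws give sublinear rank determination in all five models, with optimal exponents.

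Three limitations remain. First, the rank is fixed as $n$ grows, and the constants obtained by compactness are not explicit. Second, the examples proving the lower bounds on sublinear exponents have finite support, so they apply to the classes defined by Assumptions B and R rather than to densities alone. Under Assumption B, the optimal saving in the exponent lies between orders $r^{-4}$ and $r^{-1}$. Third, we have not settled CP profiles with densities that satisfy neither Assumption $\mathrm A^{\mathrm{CP}}$ nor Assumption R.

## References

[1] M. Ashraphijuo, X. Wang and V. Aggarwal, "Rank determination for low-rank data completion," arXiv:1707.00622, 2017.

[2] D. Pimentel-Alarcón and R. Nowak, "A converse to low-rank matrix completion," *Proc. IEEE ISIT*, 2016.

[3] R. Keshavan, A. Montanari and S. Oh, "Matrix completion from a few entries," *IEEE Trans. Inf. Theory*, 2010.

[4] A. Saade, F. Krzakala and L. Zdeborová, "Matrix completion from fewer entries: Spectral detectability and rank estimation," arXiv:1506.03498, 2015.

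[5] C. Bordenave, S. Coste and R. R. Nadakuditi, "Detection thresholds in very sparse matrix completion," *Found. Comput. Math.*, 2023.

[6] A. Khetan and S. Oh, "Spectrum estimation from a few entries," arXiv:1703.06327, 2017.

[7] H. Hamaguchi and S. Tanigawa, "Sample complexity of low-rank tensor recovery from uniformly random entries," arXiv:2408.03504, 2024.

[8] A. Montanari and N. Sun, "Spectral algorithms for tensor completion," arXiv:1612.07866, 2016.

[9] E. da Silva, A. Klami, D. Mesquita and I. Urteaga, "On the identifiability of tensor ranks via prior predictive matching," arXiv:2510.14523, 2025.

[10] P. Bickel, A. Chen and E. Levina, "The method of moments and degree distributions for network models," *Ann. Statist.*, 2011.

[11] K. Jochmans, "Nonparametric identification and estimation of stochastic block models from many small networks," TSE Working Paper 1514, 2024.

[12] P. Gagliardini and C. Gouriéroux, "Double instrumental variable estimation of interaction models with big data," *J. Econometrics*, 2017.

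[13] R. B. Sogan and T. Rebafka, "Beyond degree: Rooted motif signatures for latent position identifiability in graphon models," arXiv:2607.01358, 2026.

[14] G. Carlier, P. Pegon and L. Tamanini, "Convergence rate of general entropic optimal transport costs," *Calc. Var. Partial Differential Equations*, 2023.

[15] S. Eckstein and M. Nutz, "Convergence rates for regularized optimal transport via quantization," *Math. Oper. Res.*, 2024.

[16] L. Nenna and P. Pegon, "Convergence rate of entropy-regularized multi-marginal optimal transport costs," arXiv:2307.03023, 2023.

[17] J. Grebík and I. Rocha, "Fractional isomorphism of graphons," *Combinatorica*, 2022.

[18] R. Mendes and M. Radeschi, "Singular Riemannian foliations and their quadratic basic polynomials," *Transform. Groups*, 2020.

[19] H. Kellerer, "Duality theorems for marginal problems," *Z. Wahrsch. Verw. Gebiete*, 1984.

[20] R. Curto and L. Fialkow, "Solution of the truncated complex moment problem for flat data," *Mem. Amer. Math. Soc.*, 1996.

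[21] H. Spinoza and D. West, "Reconstruction from the deck of $k$-vertex induced subgraphs," *J. Graph Theory*, 2019.
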